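# Optimal Linear Transformations for Maximum-Type Tests of High Dimensional Means

Claude

*Autonomous unpublished manuscript*

**Abstract**

A maximum-type test for the equality of two $p$-dimensional Gaussian means transforms the data by a matrix and rejects when the largest standardized coordinate is large. We ask which matrix is best, and how much is gained by allowing it more rows. The alternative has $p^r$ signals of equal standardized size, with random locations and signs. For every $0<r<1$, the precision matrix is shown to be asymptotically most powerful among all $p\times p$ matrices at the extreme value critical value. No matrix with polynomially many rows has a better detection threshold, whatever its critical value. With $\exp(p^\nu)$ rows, the sharp detection constant is $(\sqrt{1-2\nu}-\sqrt{r-\nu})^2$ until this curve meets the constant for unrestricted tests. In particular, for $1/4<r<1/2$ it takes $\exp(p^{2r-1/2+o(1)})$ rows to match higher criticism. Neither the covariance matrix nor the precision matrix is assumed sparse.

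**Keywords:** Convex acceptance region, detection boundary, higher criticism, linear transformation, maximum-type test, power envelope, precision matrix.

## 1 Introduction

Consider independent samples $X_1,\dots,X_{n_1}$ from $N_p(\mu_1,\Sigma)$ and $Y_1,\dots,Y_{n_2}$ from $N_p(\mu_2,\Sigma)$, and the hypothesis $H_0:\mu_1=\mu_2$. Put $n=n_1n_2/(n_1+n_2)$ and $\Omega=\Sigma^{-1}$. For detecting a sparse difference, Cai, Liu and Xia (2014) considered the statistics

$$M_A=n\max_j\frac{\{A(\bar X-\bar Y)\}_j^2}{(A\Sigma A')_{j,j}}.\tag{1}$$

They proved that the choices $A=I$, $\Omega^{1/2}$ and $\Omega$ share an extreme value limit under $H_0$, and that $\Omega$ is the best of the three against sufficiently sparse, randomly located signals. Their power analysis concerns $p^r$ signals with $r<1/4$. They left the ranking open for denser signals, and noted that it might change when $r>1/2$.

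There are good reasons to favor $\Omega$. Hall and Jin (2010) used the precision matrix to strengthen higher criticism. Jin and Ke (2016) pointed out that it maximizes the signal-to-noise ratio at each isolated signal, and Zhang (2015) derived $M_\Omega$ as the likelihood ratio statistic for a single signal. These arguments treat one signal at a time. A row of a general matrix can collect several signals, and correlated rows permit a smaller critical value.

General lower bounds for testing do not settle the matter either. Suppose that $\Sigma=I$ and that the standardized signals have size $\sqrt{2\beta\log p}$. The coordinatewise maximum has detection boundary $\beta=(1-\sqrt r)^2$, which is optimal for $r\le1/4$. For $1/4<r<1/2$ the optimal boundary is the smaller number $1/2-r$, and higher criticism attains it (Ingster, 1997; Donoho and Jin, 2004). See Arias-Castro, Candès and Plan (2011) and Chen, Li and Zhong (2019) for dependent settings, and Li and Fithian (2020) for heavy-tailed signals. Moreover, the likelihood ratio test against randomly signed signals accepts on a symmetric convex set. Such a set can be approximated by an intersection of slabs, which is the shape of the acceptance region of (1). A well chosen $A$ might therefore be expected to close the gap.

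This paper determines what the whole family (1) can achieve, as a function of the number $N$ of rows of $A$.

- For $N=p$ and the extreme value critical value, we compute the asymptotic power envelope over all matrices. It is attained by $\Omega$ for every $0<r<1$. For the alternatives considered here, this also answers the question left open by Cai, Liu and Xia.
- For polynomial $N$ and arbitrary critical values, some $M_A$ separates the hypotheses only if $M_\Omega$ does.
- For $\log N=p^{\nu+o(1)}$, we find the sharp detection boundary. It moves continuously from the boundary of the maximum test to that of higher criticism.

The main tool for the lower bounds is a comparison valid for every convex acceptance region: weak sparse signals cause no more rejections, asymptotically, than a slight inflation of the noise variance. The effect of this inflation on a polyhedron is controlled by an argument of Nazarov (2003).

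The closest geometric work is De, Nadimpalli and Servedio (2023), on approximating convex sets by polyhedra in Gaussian measure. They bound the sensitivity of a polyhedron to dilation by $O(\log N)$, approximate the Euclidean ball by random halfspaces, and approximate $\ell_q$ balls by constraints on random subsets of coordinates. We use all three ideas. Their lower bounds concern the approximation of a given set, whereas ours must exclude every polyhedron that separates two distributions.

Section 2 describes the tests and Section 3 states their properties. Transformations estimated from the data are treated in Section 4. Section 5 discusses the scope of the results, and Section 6 contains the proofs.

## 2 Methodology

We first fix notation. Write $\phi$ for the standard normal density and $G$ for its upper tail probability. The Euclidean norm is $|\cdot|$, and $z$ always denotes a $N_p(0,I)$ vector. Limits are taken as $p\to\infty$, with no restriction on the sample sizes. The constant $C$ may change from line to line but does not depend on $p$ or $A$.

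Let $\Omega=(\omega_{i,j})$ and $\delta=\mu_1-\mu_2$. Fix $0<r<1$ and put $k=\lfloor p^r\rfloor$. For a signal strength $\theta=\theta_p>0$, the alternative is

$$H_1:\quad\delta_i=\frac{\theta\,\epsilon_i}{\sqrt{n\omega_{i,i}}}\,I\{i\in H\},\qquad1\le i\le p.$$

Here $H$ is a uniformly distributed $k$-subset of $\{1,\dots,p\}$ and the $\epsilon_i$ are independent uniform signs. The support, the signs and the noise are independent. The scaling by $\omega_{i,i}$ makes a single signal equally informative at every location.

### 2.1 Maximum-Type Tests

Let $v_i$ be the $i$th column of $\Omega^{1/2}$, normalized to unit length. The Gram matrix $R=(r_{i,j})$ of these vectors is the correlation matrix of $\Omega X_1$. Set $W=\sqrt n\,\Omega^{1/2}(\bar X-\bar Y)$. Then $W=z$ under $H_0$, while under $H_1$

$$W=z+\xi,\qquad\xi=\theta\sum_{i\in H}\epsilon_iv_i.$$

If $A$ has $N$ nonzero rows, then $M_A=\max_{j\le N}\langle a_j,W\rangle^2$ for some unit vectors $a_j$, and every family of unit vectors arises in this way. We also call the $a_j$ rows. In particular, $M_\Omega=\max_iZ_i^2$ with $Z_i=\langle v_i,W\rangle$.

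For $N=p$ and $0<\alpha<1$, the test of Cai, Liu and Xia is

$$\Phi_\alpha(A)=I\{M_A\ge c_\alpha^2\},\qquad c_\alpha^2=2\log p-\log\log p+q_\alpha,$$

where $q_\alpha=-\log\pi-2\log\log(1-\alpha)^{-1}$. We have $2pG(c_\alpha)\to-\log(1-\alpha)$. By Šidák's inequality (Lemma 1), the size is therefore at most $\alpha+o(1)$ for every $A$.

To compare tests with arbitrary critical values, define

$$\mathcal R(A)=\inf_{x>0}\big\{\mathsf P_{H_0}(M_A\ge x)+\mathsf P_{H_1}(M_A<x)\big\},\qquad\mathcal R_N=\inf_A\mathcal R(A).$$

The last infimum is over matrices with at most $N$ rows. They may depend on $\Sigma$, $k$ and $\theta$.

### 2.2 A Transformation with Many Rows

Fix $0<\gamma<\gamma'<1/2$, and let

$$t=\sqrt{2(1-2\gamma)\log p},\qquad h(x)=(|x|-t)_+,\qquad j_0=\lceil p^{\gamma'}\rceil.$$

Under $H_0$ about $p^{2\gamma}$ of the $|Z_i|$ exceed $t$. Writing their sum directly as a maximum of linear forms would use $\exp(p^{2\gamma+o(1)})$ rows. Thinning the coordinates halves this exponent.

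Let $\Pi$ be the law of a random subset $J$ of $\{1,\dots,\lfloor p/2\rfloor\}$ that contains each index independently with probability $p^{-\gamma}$. Define

$$S(Z)=\log\int e^{\sum_{i\in J}h(Z_i)}\,\Pi(dJ)=\sum_{i\le p/2}\log\big\{1-p^{-\gamma}+p^{-\gamma}e^{h(Z_i)}\big\},\tag{2}$$

and put $s_0=\mathsf E_{H_0}S(Z)+\log p$. Let $g_J(Z)$ be the sum of the $j_0$ largest values of $h(Z_i)$, $i\in J$, or of all of them if $|J|<j_0$.

Independently of the data, draw a Poisson process of pairs $(J,y)$, $0\le y\le j_0$, with intensity $\Pi(dJ)\,e^{y-s_0}dy$. Accept $H_0$ if

$$g_J(Z)\le y\quad\text{for every point }(J,y).\tag{3}$$

The Poisson process turns the integral in (2) into a maximum. This is the familiar Gumbel-max device; see Maddison, Tarlow and Minka (2014).

Each inequality in (3) is equivalent to the slab constraints

$$\Big|\sum_{i\in B}\pm Z_i\Big|\le t|B|+y,\qquad B\subset J,\quad1\le|B|\le j_0,\tag{4}$$

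over all choices of signs. These involve at most half of the dimensions. Lemma 5 uses the other half to give all rows a common standardized threshold, which produces a statistic of exactly the form (1).

## 3 Theoretical Analysis

We use two conditions on the dependence.

**(C1)** $\lambda_{\max}(R)\le\kappa$ for a constant $\kappa$.

**(C2)** $\max_{i\ne j}|r_{i,j}|\le\bar r$ for a constant $\bar r<1$.

Both hold if the eigenvalues of $\Sigma$ are bounded away from zero and infinity.

### 3.1 Optimality of the Precision Matrix

The first result gives the power envelope over square matrices.

**Theorem 1.** *Assume (C1) and (C2). For every $0<r<1$ and every sequence $\theta$,*

$$\sup_A\mathsf P_{H_1}\big(\Phi_\alpha(A)=1\big)=1-(1-\alpha)\exp\{-kG(c_\alpha-\theta)\}+o(1),\tag{5}$$

*where the supremum is over all $p\times p$ matrices with nonzero rows. The power of $\Phi_\alpha(\Omega)$ is also given by the right side of (5).*

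The value $c_\alpha$ is conservative when the rows are strongly correlated. The next theorem allows any critical value and polynomially many rows. Define $t_p$ by $pG(t_p)=1$, and put $\Lambda_p=kG(t_p-\theta)$.

**Theorem 2.** *Assume (C1), and let $p\le N\le p^d$ for a fixed $d$. Then*

(i) *$\mathcal R_N\to0$ if and only if $\Lambda_p\to\infty$;*

(ii) *$\mathcal R_N\to1$ if and only if $\Lambda_p\to0$.*

*Both statements also hold with $\mathcal R(\Omega)$ in place of $\mathcal R_N$.*

The transition thus occurs in a window of width $O(1/\sqrt{\log p})$ in $\theta$, and no choice of $A$ moves it to weaker signals. This is so even for $r>1/2$, where a sum of squares detects far weaker signals.

### 3.2 Detection Boundary for a Given Number of Rows

Let $B(\gamma)=\sqrt{1-2\gamma}-\sqrt{r-\gamma}$, and define

$$\nu_r=\begin{cases}0,&0<r\le1/4,\\2r-1/2,&1/4<r\le1/2,\\1-r,&1/2<r<1,\end{cases}\qquad\quad\beta^*(r,\nu)=B\big(\min\{\nu,\nu_r\}\big)^2.$$

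Differentiation shows that $B$ is strictly decreasing on $[0,\nu_r]$. When $r<1/2$, it is increasing on $[\nu_r,r]$.

**Theorem 3.** *Assume (C1). Let $\theta=\sqrt{2\beta\log p}$ with $\beta>0$, and let $N\ge p$ satisfy $\log N=p^{\nu+o(1)}$ with $\nu\ge0$.*

(i) *If $\beta<\beta^*(r,\nu)$, then $\mathcal R_N\to1$.*

(ii) *If $\beta>\beta^*(r,\nu)$, then $\mathcal R_N\to0$.*

At $\nu=0$ the boundary is $(1-\sqrt r)^2$. For $1/4<r<1/2$ it decreases strictly until $\nu=2r-1/2$, where it equals the higher criticism boundary $1/2-r$.

Part (i) follows from a statement that applies to all convex tests.

**Proposition 1.** *Assume (C1), and let $\theta=\sqrt{2\beta\log p}$ with $0<\beta<\beta^*(r,\nu)$. There is $\nu'>\nu$ such that, uniformly over convex sets $K\subset\mathbb R^p$,*

$$\mathsf P_{H_1}(W\notin K)\le\mathsf P\big((1+2p^{-\nu'})^{1/2}z\notin K\big)+o(1).$$

A convex test that detects these signals must therefore also reject pure noise whose variance is too large by a relative amount $o(p^{-\nu})$.

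For $r>1/2$ the boundary reaches zero at $\nu=1-r$. Beyond this point, further rows improve the rate.

**Theorem 4.** *Assume (C1), $1/2<r<1$ and $\log N\ge p^{1-r}\log p$. Put*

$$\Gamma_p=\frac{k\theta^2}{p}\min\{\log N,\sqrt p\}.$$

*Then $\mathcal R_N\to1$ if $\Gamma_p\to0$, and $\mathcal R_N\to0$ if $\Gamma_p\to\infty$.*

## 4 Extension to Data-Driven Procedures

In practice the transformation and the standardization are computed from the residuals $X_l-\bar X$ and $Y_l-\bar Y$. This does not improve the thresholds above, and a good estimator of $\Omega$ attains the envelope.

**Theorem 5.** (i) *The lower bounds in Theorems 2–4 hold for all tests that reject when $|\{A(\bar X-\bar Y)\}_j|\ge x_j$ for some $j\le N$, where $A$ and the thresholds $x_j>0$ are arbitrary measurable functions of the residuals.*

(ii) *Suppose that the eigenvalues of $\Sigma$ are bounded away from zero and infinity, and that $\theta=O(\sqrt{\log p})$. Let $\hat\Omega=(\hat\omega_{i,j})$ and $\hat b_1,\dots,\hat b_p$ satisfy*

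$$\max_i\sum_j|\hat\omega_{i,j}-\omega_{i,j}|+\max_i|\hat b_i-\omega_{i,i}|=o_{\mathsf P}(1/\log p).$$

*Then the test that rejects when $\hat M=n\max_i\{\hat\Omega(\bar X-\bar Y)\}_i^2/\hat b_i\ge c_\alpha^2$ has power equal to the right side of (5).*

The accuracy required in (ii) is that used by Cai, Liu and Xia (2014), who give conditions under which it holds for the CLIME and adaptive thresholding estimators.

## 5 Discussions

The comparison of three matrices by Cai, Liu and Xia does not require random signs or equal standardized sizes. Some symmetry is needed once all matrices compete. If $\Sigma=I$, $r>1/2$ and all signals are positive, a single row of ones has noncentrality $k\theta/\sqrt p$ and detects every $\beta>0$. The random locations matter as well. For a fixed configuration, multiplication by $\Omega$ can weaken a signal, which is why Ghosh, Dobriban and Sarkar (2026) combine marginal and conditional evidence.

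Theorem 1 concerns the common critical value $c_\alpha$. If each $M_A$ is calibrated exactly, Theorem 2 identifies the transition window, but we do not determine the power envelope inside it.

Finally, $N$ counts rows and is not a measure of computing time. The construction in Section 2.2 serves to show that the lower bound is sharp. The practical conclusion is that, for the alternatives studied here, a better detection threshold than that of $M_\Omega$ requires a different way of aggregating the coordinates. Another transformation of polynomial size will not provide it.

## 6 Proof of Main Results

We repeatedly use the standard bounds

$$x\le\phi(x)/G(x)\le x_++1,\qquad x\in\mathbb R.\tag{6}$$

Condition (C1) gives $\sum_iv_iv_i'\preceq\kappa I$ and $\sum_jr_{i,j}^2\le\kappa$. Also $\mathsf P(F\subset H)\le(k/p)^{|F|}$ for every index set $F$. Write $\zeta_i=\langle v_i,z\rangle$, so that $\zeta\sim N(0,R)$. The *risk* of a test is the sum of its two error probabilities.

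### 6.1 Technical Lemmas

**Lemma 1.** *Let $\zeta\sim N(0,R)$ for any correlation matrix $R$.*

(i) *(Šidák, 1967) $\mathsf P(|\zeta_i|<u_i\text{ for all }i)\ge\prod_i\mathsf P(|\zeta_i|<u_i)$.*

(ii) *Under (C1), $\mathsf{Var}\sum_ig_i(\zeta_i)\le\kappa\sum_i\mathsf{Var}\,g_i(\zeta_i)$ for square integrable $g_i$.*

(iii) *(Chen, Dafnis and Paouris, 2015, Theorem 1) Under (C1), $\mathsf E\prod_ig_i(\zeta_i)\le\prod_i\{\mathsf Eg_i(\zeta_i)^\kappa\}^{1/\kappa}$ for $g_i\ge0$.*

(iv) *Under (C2), if each interval $I_i$ contains $(-u_i,u_i)$, where $u_i>0$, then*

$$\Big|\mathsf P(\zeta_i\in I_i\text{ for all }i)-\prod_i\mathsf P(\zeta_i\in I_i)\Big|\le C\sum_{i<j}|r_{i,j}|\exp\Big\{-\frac{u_i^2+u_j^2}{2(1+|r_{i,j}|)}\Big\}.$$

**Proof.** Parts (ii) and (iv) are also standard. For (ii), let $g_{i,l}$ be the normalized Hermite coefficients of $g_i$. The variance equals $\sum_{l\ge1}\sum_{i,j}g_{i,l}g_{j,l}r_{i,j}^l$, and $(r_{i,j}^l)\preceq\kappa I$ by the Schur product theorem.

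Part (iv) is the normal comparison lemma (Leadbetter, Lindgren and Rootzén, 1983, Section 4.2). Along the segment from $I$ to $R$, the derivative of the probability in the $(i,j)$ correlation is bounded by the sum of the bivariate densities at the finite corners of $I_i\times I_j$. ∎

Call an index $i$ *clean* if $|\langle v_i,\xi\rangle-\theta\epsilon_iI\{i\in H\}|\le\theta/\log^2p$. Put $\theta'=\theta(1-1/\log^2p)$.

**Lemma 2.** *Assume (C1). With probability tending to one under $H_1$, all but $o(k)$ indices in $H$ and all but $o(p)$ indices outside $H$ are clean. If $u/\sqrt{2\log p}\to1$, then*

$$\mathsf P_{H_1}(M_\Omega\ge u^2)\ge\frac{kG(u-\theta)}{kG(u-\theta)+3\kappa}-o(1).$$

**Proof.** Given $I\{i\in H\}$, the variable $\theta\sum_{j\in H\setminus\{i\}}\epsilon_jr_{i,j}$ has second moment at most $\kappa\theta^2k/(p-1)$. Two applications of Markov's inequality prove the first claim.

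Condition on a value of $\xi$ with at least $k/2$ clean indices in $H$. Let $V$ count those among them with $|Z_i|\ge u$. For large $p$,

$$\mathsf EV\ge kG(u-\theta')/2\ge kG(u-\theta)/3.$$

The last step follows from (6) if $\theta\le3u$, and from $G(u-\theta')\to1$ otherwise. Lemma 1(ii) gives $\mathsf{Var}\,V\le\kappa\mathsf EV$. Hence $\mathsf P(V\ge1)\ge(\mathsf EV)^2/\mathsf EV^2\ge\mathsf EV/(\mathsf EV+\kappa)$. ∎

**Lemma 3.** *Let $K=\{x:\langle a_j,x\rangle\le b_j,\ j\le N\}$, with $|a_j|=1$ and $N\ge2$.*

(i) *If all $b_j>0$, then for $\Delta\ge0$,*

$$\mathsf P\big((1+2\Delta)^{1/2}z\notin K\big)\le e^{\Delta(1+4\log N)}\big\{\mathsf P(z\notin K)+1/N\big\}.$$

(ii) *For arbitrary $b_j$, increasing every $b_j$ by $y>0$ increases $\mathsf P(z\in K)$ by at most $y(\sqrt{2\log N}+2)$.*

**Proof.** Part (ii) is Nazarov's inequality; see Chernozhukov, Chetverikov and Kato (2017). Part (i) is a multiplicative form of Proposition 69 of De, Nadimpalli and Servedio (2023), and we prove it by Nazarov's method.

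Put $g(s)=\mathsf P(e^sz\notin K)$. Let the facets $F_j$ of $e^{-s}K$ lie in hyperplanes at distances $d_j$ from the origin, and let $m_j\le1$ be their standard Gaussian measures within these hyperplanes. The divergence theorem gives $g'(s)=\sum_jd_j\phi(d_j)m_j$.

The prisms $F_j+(0,\infty)a_j$ lie outside $e^{-s}K$ and are disjoint up to null sets. Thus $\sum_jG(d_j)m_j\le g(s)$. Since $x\phi(x)\le(1+x^2)G(x)$, the facets with $d_j\le2\sqrt{\log N}$ contribute at most $(1+4\log N)g(s)$ to $g'(s)$. The others contribute at most $2\sqrt{\log N}/N$. Therefore $g'\le(1+4\log N)(g+1/N)$. Integrate up to $s=\frac12\log(1+2\Delta)\le\Delta$. ∎

**Lemma 4.** *Let $u_1,\dots,u_N$ be independent and uniform on the unit sphere of $\mathbb R^d$, where $d\ge3$ and $N\ge2$. For a unit vector $y$, define $b$ by $\mathsf P(|\langle u_1,y\rangle|>b)=1/N$. Then $2G(2b\sqrt d)\le1/N+e^{-d/2}$, and for $0<\eta<1$,*

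$$\mathsf P\Big((1-\eta)b\le\max_l|\langle u_l,y\rangle|\le(1+\eta)b\Big)\ge1-2N^{-\eta}.$$

**Proof.** Multiplying $\langle u_1,y\rangle$ by an independent $\chi_d$ variable makes it standard normal, and $\mathsf P(\chi_d>2\sqrt d)\le e^{-d/2}$. This proves the first claim.

The density of $|\langle u_1,y\rangle|$ is log-concave. Hence $-\log\mathsf P(|\langle u_1,y\rangle|>x)$ is convex, and it vanishes at $x=0$. The tail probability is therefore at most $N^{-1-\eta}$ at $(1+\eta)b$ and at least $N^{-1+\eta}$ at $(1-\eta)b$. The second claim follows. ∎

**Lemma 5.** *Let $K=\{x:|\langle a_j,x\rangle|\le b_j,\ j\le N_1\}$, where $b_j>0$ and the unit vectors $a_j$ lie in a subspace $\mathcal V$ of dimension at most $p/2$. Suppose that $N_1\to\infty$, $\log N_1=o(\log N_2)$ and $\log N_2\le\sqrt p$. Then*

$$\mathcal R_{2N_1N_2}\le\mathsf P_{H_0}(W\notin K)+\mathsf P_{H_1}(W\in K)+o(1).$$

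**Proof.** Draw $u_1,\dots,u_{N_2}$ in $\mathcal V^\perp$ as in Lemma 4. Put $d=\dim\mathcal V^\perp$, $T=b\sqrt d$, $V=\max_l|\langle u_l,W\rangle|$ and $\eta=(\log N_1\log N_2)^{-1/2}$. Then $\eta\log N_1\to0$, while $\eta\log N_2$ and $\eta\sqrt d$ tend to infinity.

The projection of $W$ on $\mathcal V^\perp$ has length $\chi_d$ under $H_0$, and a stochastically larger length under $H_1$. By Lemma 4, with probability tending to one, $V\le(1+\eta)T$ under $H_0$ and $V\ge(1-\eta)T$ under $H_1$.

Let $c=2\sqrt{\log N_1}$ and $b_j'=\min(b_j,c)$. Lemma 4 gives $T/c\to\infty$. By continuity there are $s_j\in[0,4c/T]$ with

$$b_j'+s_j(1-\eta)T=c(1+s_j^2)^{1/2}.$$

Use the unit rows $(a_j\pm s_ju_l)/(1+s_j^2)^{1/2}$ and the critical value $c^2$. This test rejects exactly when

$$|\langle a_j,W\rangle|\ge b_j'+s_j\{(1-\eta)T-V\}\quad\text{for some }j.$$

With probability tending to one, the right sides are at most $b_j$ under $H_1$ and at least $b_j'-8\eta c$ under $H_0$. By Lemma 3(ii), the size is at most

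$$\mathsf P(z\notin K)+2N_1G(c)+C\eta\log N_1+o(1)=\mathsf P(z\notin K)+o(1).$$

The required bound thus holds on average over the $u_l$, and hence for some fixed choice of them. ∎

The last lemma is the comparison behind the lower bounds. Given $0<\sigma^2\le1/2$, put

$$\tau=\sqrt{1-\sigma^2},\qquad m=\frac\theta\tau,\qquad\bar\pi=\frac{2k}{p-k},\qquad w(x)=\frac12\int_{-m}^m(m-|u|)e^{ux-u^2/2}\,du.$$

Let $\chi:\mathbb R\to[0,1]$ be smooth and equal to one outside a bounded interval. Set $\psi=(w\chi\phi)''/\phi$, so that $\mathsf E\psi(\zeta_i)=0$.

**Lemma 6.** *Assume (C1). Let $K$ be convex with nonempty interior, and let $\Delta\ge\kappa\bar\pi\sup_xw(x)\{1-\chi(x)\}$. There is a continuously differentiable function $Q:[0,1]\to(0,1]$ such that*

$$Q(0)=\mathsf P\big((1+2\Delta)^{1/2}z\in K\big),\qquad Q(1)\le\mathsf P_{H_1}(W\in K)+2/k,$$

$$Q'(s)\ge-\frac{2\Delta}{\sigma^2}Q(s)\log\frac1{Q(s)}+\mathsf E(F_s\Psi_s),\qquad\Psi_s=\sum_i\pi_i(s)\psi(\zeta_i).\tag{7}$$

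*Here $F_s$ is a random variable in $[0,1]$ with mean $Q(s)$, and the random vector $(\pi_i(s))_i\in[0,\bar\pi]^p$ is independent of $z$.*

**Proof.** We switch the signals on one at a time while removing the extra Gaussian noise.

Let $\xi_s$ be the following Markov chain, independent of $z$ and started at zero. While $j<k$ indices are active, each inactive index $i$ becomes active at rate $\pi_i(s)=2k/(p-j)$. It then adds $\pm\theta v_i$ to $\xi_s$, with a uniform sign. All other rates are zero. The final state has the law of $\xi$. By Chebyshev's inequality for a Poisson variable of mean $2k$, it is reached by time one with probability at least $1-2/k$.

Let $z',z''$ be further independent standard normal vectors, and define

$$f(y)=\mathsf P(y+\sigma z''\in K),\qquad U_s=\xi_s+\tau z+\sqrt{2\Delta(1-s)}\,z'.$$

Take $F_s=f(U_s)$ and $Q(s)=\mathsf EF_s$. The statements about $Q(0)$ and $Q(1)$ follow. The function $f$ is smooth with bounded derivatives, so the forward equation of the chain and the heat equation give

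$$Q'(s)=\mathsf E\sum_i\pi_i(s)\Big\{\frac{f(U_s+\theta v_i)+f(U_s-\theta v_i)}2-f(U_s)\Big\}-\Delta\,\mathsf E\operatorname{tr}\nabla^2f(U_s).$$

By Taylor's formula, the expression in braces equals

$$\frac{\tau^2}2\int_{-m}^m(m-|u|)\,v_i'\nabla^2f(U_s+\tau uv_i)v_i\,du.$$

Condition on the chain and on $z'$. Shifting $z$ by $uv_i$ multiplies its density by $e^{u\zeta_i-u^2/2}$. The conditional mean of the last display is therefore $\tau^2\mathsf E\{w(\zeta_i)v_i'\nabla^2f(U_s)v_i\}$.

Split $w=w(1-\chi)+w\chi$. Integrating by parts twice in $\zeta_i$ turns the second part into $\mathsf E\{\psi(\zeta_i)f(U_s)\}$. Consequently

$$Q'(s)=\mathsf E(F_s\Psi_s)-\mathsf E\operatorname{tr}\{T_s\nabla^2f(U_s)\},$$

where

$$T_s=\Delta I-\tau^2\sum_i\pi_i(s)w(\zeta_i)\{1-\chi(\zeta_i)\}v_iv_i'.$$

The assumption on $\Delta$ gives $0\preceq T_s\preceq\Delta I$. Since $K$ is convex, $f$ is log-concave (Prékopa, 1973). Thus $\nabla^2f\preceq\nabla f\nabla f'/f$, and so $\operatorname{tr}(T_s\nabla^2f)\le\Delta|\nabla f|^2/f$.

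For any random variables $V$ and $F\in[0,1]$ with $\mathsf EF>0$, Jensen's inequality gives

$$\mathsf E(FV)\le\mathsf EF\,\big\{\log\mathsf Ee^V+\log(1/\mathsf EF)\big\}.\tag{8}$$

Now $\sigma\nabla f(y)=\mathsf E[z''I\{y+\sigma z''\in K\}]$. Applying (8) to linear functions of $z''$ and optimizing yields $|\nabla f|^2\le2\sigma^{-2}f^2\log(1/f)$. Concavity of $x\log(1/x)$ then proves (7). ∎

We record the bounds needed to apply Lemma 6. Put $L(x)=e^{m|x|-m^2/2}$. The function $w$ is even and increasing in $|x|$, with $|w'|\le mw$ and $|w''|\le m^2w$. For $x>m$, the substitution $u=m-y$ gives

$$w(x)\le\int_0^m(m-u)e^{ux-u^2/2}du\le L(x)\int_0^\infty ye^{-y(x-m)}dy=\frac{L(x)}{(x-m)^2}.\tag{9}$$

On any interval where $\chi=1$,

$$\psi(x)=e^{-m^2/2}\cosh(mx)-1.\tag{10}$$

For $t\ge\max(m,1)$, the *cutoff at $t$* is $\chi(x)=\chi_0(t(|x|-t))$. Here $\chi_0$ is a fixed smooth nondecreasing function, equal to zero on $(-\infty,0]$ and one on $[1,\infty)$. With this choice, any $\Delta\ge\kappa\bar\pi w(t+1/t)$ is admissible, and

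$$\psi(x)=0\ \text{ for }|x|\le t,\qquad|\psi(x)|\le Ct^2w(t+1/t)\ \text{ for }t\le|x|\le t+1/t.\tag{11}$$

### 6.2 Proof of Theorem 1

Write $c=c_\alpha$, $\eta=1/\log p$ and $b=1-\sqrt r$. Passing to subsequences, we may assume that $kG(c-\theta)\to\lambda\in[0,\infty]$. If $\lambda=\infty$, Lemma 2 proves the theorem.

Suppose that $\lambda<\infty$. Then $\theta\le(b+o(1))c$. By (6), replacing $c$ by $c\pm\eta$ does not change the limits of $pG(c)$ and $kG(c-\theta)$.

*Step 1: the power of $\Phi_\alpha(\Omega)$.* Condition on $\xi$. Acceptance implies that $|\zeta_i|<c+\eta$ for all clean $i\notin H$, and that $\epsilon_i\zeta_i<c-\theta+\eta$ for all clean $i\in H$. By Lemma 2, the product of the probabilities of these events tends in probability to $(1-\alpha)e^{-\lambda}$.

Apply Lemma 1(iv), with $I_i=\mathbb R$ for indices that are not clean. We may take $u_i=c$ outside $H$ and $u_i=c-\theta$ on $H$. Then $e^{-u_i^2/2}$ is at most $p^{o(1)}/p$ and $p^{o(1)}/k$, respectively. For $0<x\le1$ and $i\ne j$, averaging over $H$ gives

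$$\mathsf Ee^{-x(u_i^2+u_j^2)/2}\le p^{o(1)}(p^{-x}+k^{1-x}/p)^2\le p^{-2x+o(1)}.$$

Since $\sum_{i,j}|r_{i,j}|\le\sqrt\kappa\,p^{3/2}$, pairs with $|r_{i,j}|\le1/5$ contribute at most $p^{3/2-5/3+o(1)}$ to the expected error. There are at most $25\kappa p$ other pairs, and they contribute at most $p^{1-2/(1+\bar r)+o(1)}$. Both bounds tend to zero. Hence

$$\mathsf P_{H_1}\big(\Phi_\alpha(\Omega)=0\big)\le(1-\alpha)e^{-\lambda}+o(1).$$

It remains to prove the reverse inequality for arbitrary unit rows $a_1,\dots,a_p$. All bounds below are uniform in the rows.

*Step 2: only rows aligned with one signal can gain power.* Choose $c_0\in(0,1)$ so that $d_0^2:=8(1-c_0)<\min\{2(1-\bar r),r\}$. Say that row $j$ is *attached* to $i$ if $|\langle a_j,v_i\rangle|>c_0$.

Two unit vectors whose inner products with a third exceed $c_0$ are within distance $d_0$ of each other. By (C2), each row is therefore attached to at most one index. Change the signs of the attached rows so that these inner products are positive.

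For a small fixed $\gamma>0$, let

$$L_j=\{i:|\langle a_j,v_i\rangle|>p^{-\gamma}\},\qquad s_j=\theta\sum_{i\in H\setminus L_j}\epsilon_i\langle a_j,v_i\rangle.$$

By (C1), $|L_j|\le\kappa p^{2\gamma}$. For $y=\log^3p$ and large $p$,

$$\mathsf Ee^{\pm ys_j}\le\prod_{i\notin L_j}\Big[1+\frac kp\big\{\cosh(y\theta\langle a_j,v_i\rangle)-1\big\}\Big]\le e^{\kappa y^2\theta^2k/p}\le2.$$

Thus $\mathsf P(\max_j|s_j|>\eta)\le4pe^{-\log^2p}\to0$.

Call row $j$ *regular* if $H\cap L_j$ is empty, or consists of one index to which the row is attached. Put $\varrho=\kappa p^{2\gamma}k/p$ and $l_0=\lfloor1/b\rfloor+1$. Then $\mathsf P(|H\cap L_j|\ge l)\le\varrho^l$. The probability that row $j$ is irregular, $|s_j|\le\eta$ and $|\langle a_j,W\rangle|\ge c$ is at most

$$2\varrho\,G(c-c_0\theta-\eta)+2\sum_{l=2}^{l_0-1}\varrho^lG(c-l\theta-\eta)+\varrho^{l_0}.\tag{12}$$

Note that $1-r=b(2-b)$. Up to factors $p^{2l_0\gamma+o(1)}$, the three kinds of terms are bounded by negative powers of $p$ with exponents

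$$1-r+(1-c_0b)^2,\qquad l(1-r)+(1-lb)^2=1+l(l-1)b^2,\qquad l_0b(2-b).$$

Each exponent exceeds one. For small $\gamma$, (12) is therefore $o(1/p)$. With probability tending to one, no irregular row causes rejection.

*Step 3: the regular rows.* Put $u=c-\theta-\eta$. Let $\mathcal E$ be the event that $|\langle a_j,z\rangle|<c-\eta$ for every $j$, and that $\epsilon_i\langle a_j,z\rangle<u$ whenever $j$ is attached to $i\in H$. On $\mathcal E\cap\{\max_j|s_j|\le\eta\}$, no regular row causes rejection.

We have $u^2\ge(2r-o(1))\log p$. If rows $j$ and $l$ are attached to the same index, then for large $p$

$$\mathsf P\big(\langle a_j,z\rangle\ge u,\ \langle a_l,z\rangle\le-u\big)\le G(2u/d_0)\le p^{-3}.$$

So, outside a set of $z$ of probability $1/p$, every $i$ has at least one value of $\epsilon_i$ that satisfies its constraints. Both values do so on the event $K_i$ that $|\langle a_j,z\rangle|<u$ for all $j$ attached to $i$. Averaging over the signs gives

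$$\mathsf P(\mathcal E\mid H)\ge\mathsf E\Big[I\{\max_j|\langle a_j,z\rangle|<c-\eta\}\prod_{i\in H}\frac{1+I_{K_i}}2\Big]-\frac1p.$$

Let $N_i$ be the number of rows attached to $i$. Expand the product and apply Lemma 1(i) to each term. The expectation is at least

$$\{1-2G(c-\eta)\}^p\prod_{i\in H}\frac{1+\{1-2G(u)\}^{N_i}}2\ \ge\ \{1-2G(c-\eta)\}^p\,\{1-2G(u)\}^{\sum_{i\in H}N_i/2}.$$

Since $\sum_iN_i\le p$, we have $\mathsf E\sum_{i\in H}N_i\le k$. Jensen's inequality now yields

$$\mathsf P(\mathcal E)\ge\{1-2G(c-\eta)\}^p\{1-2G(u)\}^{k/2}-1/p\longrightarrow(1-\alpha)e^{-\lambda}.$$

Together with Steps 1 and 2, this proves the theorem. ∎

### 6.3 Proof of Theorem 2

*Upper bounds.* Suppose that $\Lambda_p\ge\lambda>0$, so that $(t_p-\theta)_+\le(\sqrt r+o(1))t_p$. Fix $y>0$ and reject when $M_\Omega\ge u^2$, where $u=t_p+y/t_p$. By (6), the size is at most $2pG(u)\le2e^{-y}$, and

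$$kG(u-\theta)\ge(1-o(1))\Lambda_pe^{-y\sqrt r}.$$

If $\Lambda_p\to\infty$, Lemma 2 gives $\limsup\mathcal R(\Omega)\le2e^{-y}$ for every $y$, and so $\mathcal R(\Omega)\to0$. In general, since $r<1$, we can choose $y$ with

$$\frac{\lambda e^{-y\sqrt r}}{\lambda e^{-y\sqrt r}+3\kappa}>2e^{-y}.$$

Lemma 2 then gives $\limsup\mathcal R(\Omega)<1$.

*Lower bounds.* Suppose that $\Lambda_p$ is bounded. Let $K$ be any intersection of $2N$ halfspaces with the origin in its interior, and put $\alpha_p=\mathsf P(z\notin K)$.

Apply Lemma 6 with $\sigma=1/t$ and the cutoff at $t=t_p$. We have $t-\theta\ge(\sqrt r-o(1))t$ and $m\le\theta+1/t$. By (9) and (6),

$$\Delta:=\kappa\bar\pi w(t+1/t)\le\frac{Ck\,\phi(t-\theta)}{p\,t^2\phi(t)}\le\frac{C\Lambda_p}{t^2}.$$

Also $\bar\pi\le C\Lambda_p$, because $\Lambda_p\ge k/p$. It follows from (10) and (11) that $\Psi_s\ge-C\Lambda_pV$, where $V=\#\{i:|\zeta_i|>t\}$.

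Lemma 1(iii) gives $\mathsf Ee^V\le(1+2e^\kappa/p)^{p/\kappa}\le C$. Combining (7) and (8), we obtain $Q'\ge-C\Lambda_pQ\log(e/Q)$. Integrating this inequality, and using Lemma 3(i) for $Q(0)$, gives

$$\log\frac e{Q(1)}\le e^{C\Lambda_p}\log\frac e{Q(0)},\qquad1-Q(0)\le e^{C\Lambda_p}(\alpha_p+1/p).$$

If $\alpha_p\to0$, then $Q(0)\to1$ and $Q(1)$ stays bounded away from zero. Since the sequence of sets $K$ is arbitrary, $\liminf\mathcal R_N>0$.

If $\Lambda_p\to0$, the differential inequality gives $Q(1)\ge Q(0)-C\Lambda_p\ge1-\alpha_p-o(1)$. Hence $\mathcal R_N\to1$.

All four implications hold along subsequences. Since $\mathcal R_N\le\mathcal R(\Omega)\le1$, they prove the theorem. ∎

### 6.4 Proof of Proposition 1

Take $\sigma^2=1/\log p$, so that $m=(1+o(1))\theta$. For $0\le\gamma\le1/2$, define

$$x_\gamma=\sqrt{2(1-2\gamma)\log p},\qquad D(\gamma)=r-\gamma-\big(\sqrt{1-2\gamma}-\sqrt\beta\big)^2.$$

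Since $L(x)=\phi(x-m)/\phi(x)$ for $x\ge0$, we have, uniformly in $\gamma$,

$$\bar\pi L(x_\gamma)=p^{D(\gamma)-\gamma+o(1)},\qquad p\bar\pi^2L(x_\gamma)^2\phi(x_\gamma)=p^{2D(\gamma)+o(1)}.\tag{13}$$

Note that $D(\gamma)<0$ if $\gamma>r$, or if $\gamma\le r$ and $\sqrt\beta<B(\gamma)$.

*Case 1: $\nu<\nu_r$.* Choose $\nu'\in(\nu,\nu_r)$ with $\sqrt\beta<B(\nu')$. Then $D\le-\eta_0$ on $[0,\nu']$ for some $\eta_0>0$. Use the cutoff at $t=x_{\nu'}$, and note that $t-m\to\infty$. By (9) and (13), $\Delta=p^{-\nu'}$ is admissible for large $p$. By (9)–(11),

$$|\psi(x)|\le C(\log p)L(x)I\{|x|\ge x_{\nu'}\}.$$

*Case 2: $\nu\ge\nu_r$.* Since $\beta>0$, we must have $r<1/2$. Then $\nu_r$ minimizes $B$ on $[0,r]$, so $D\le-\eta_0$ on all of $[0,1/2]$ for some $\eta_0>0$. Take $\chi\equiv1$, any $\nu'>\nu$, and $\Delta=p^{-\nu'}$. Here $|\psi|\le1+L$ by (10), and $p\bar\pi^2\to0$.

In both cases write $\psi=\psi_1+\psi_2$, where $\psi_1(x)=\psi(x)I\{|x|\le x_0\}$. The second relation in (13) gives $p\bar\pi^2\mathsf E\psi_1(\zeta_1)^2\to0$. Since $\beta<1$, we also have

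$$p\bar\pi\,\mathsf E|\psi_2(\zeta_1)|\le p^{r+o(1)}G(x_0-m)=p^{D(0)+o(1)}\to0.$$

As $\mathsf E\psi(\zeta_1)=0$, we may center $\psi_1$ and $\psi_2$ separately. Conditioning on the rates and applying Lemma 1(ii), we get

$$\sup_s\mathsf E|\Psi_s|\le\big\{\kappa p\bar\pi^2\mathsf E\psi_1(\zeta_1)^2\big\}^{1/2}+2p\bar\pi\,\mathsf E|\psi_2(\zeta_1)|\to0.$$

Finally, $\Delta/\sigma^2\to0$. Hence (7) gives $Q(1)\ge Q(0)-o(1)$, uniformly in $K$. Convex sets with empty interior have probability zero under both laws, so the proposition follows. ∎

### 6.5 Proof of Theorem 3

(i) Let $K$ be an intersection of $2N$ halfspaces with the origin in its interior. Since $p^{-\nu'}\log N\to0$, Proposition 1 and Lemma 3(i) give $\mathsf P_{H_1}(W\notin K)\le\mathsf P_{H_0}(W\notin K)+o(1)$, uniformly in $K$.

(ii) If $\beta>(1-\sqrt r)^2$, then $\Lambda_p\to\infty$ and Theorem 2 applies. Otherwise $\sqrt\beta=B(\gamma_0)$ for some $0\le\gamma_0<\min(\nu,\nu_r)$. Choose $\gamma$ slightly larger than $\gamma_0$, and then $\gamma'$ and $\gamma''$, so that

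$$B(\gamma)<\sqrt\beta<\sqrt{1-2\gamma},\qquad\gamma<\gamma'<\gamma''<\min(\nu,\nu_r).$$

Then $D(\gamma)>0$. Also $D(\gamma)<\gamma$, because

$$D(\gamma)-\gamma=r-1-\beta+2\sqrt{\beta(1-2\gamma)}<r-(1-\sqrt\beta)^2\le0.$$

Consider the test (3). Given $Z$, the number of points that violate (3) is Poisson with mean

$$\lambda(Z)=e^{-s_0}\int\big(e^{\min\{g_J(Z),\,j_0\}}-1\big)\,\Pi(dJ).$$

The test thus accepts with conditional probability $e^{-\lambda(Z)}$. We show that $\lambda(Z)$ tends in probability to zero under $H_0$ and to infinity under $H_1$.

Write $\ell(Z_i)$ for the $i$th summand on the right of (2). Then

$$p^{-\gamma}h\le\ell\le p^{-\gamma}e^hI\{h>0\}.\tag{14}$$

By (6), the overshoot of a standard normal variable over a level $x>0$ is stochastically smaller than an exponential variable of rate $x$. Hence, for $U\sim N(u,1)$ with $0\le u\le t-3$,

$$\mathsf E\big[e^{2h(U)}I\{h(U)>0\}\big]\le CG(t-u).\tag{15}$$

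*The null hypothesis.* Lemma 1(ii), (14) and (15) give $\mathsf{Var}\,S(Z)\le Cp^{1-2\gamma}G(t)\le C$. Therefore $\lambda(Z)\le e^{S(Z)-s_0}\to0$ in probability.

*The alternative.* By Lemma 2, with probability tending to one, $H\cap[1,p/2]$ contains a set $H'$ of $\lfloor k/4\rfloor$ clean indices. Condition on such a value of $\xi$.

The law of $|N(u,1)|$ is stochastically increasing in $|u|$. Quantile transformations therefore give variables $0\le\tilde Z_i\le|Z_i|$, each a function of $Z_i$ alone, distributed as $|N(\theta',1)|$ for $i\in H'$ and as $|N(0,1)|$ otherwise. By monotonicity, $\lambda(Z)\ge\lambda(\tilde Z)$.

For fixed $y$ we have $kG(t+y-\theta')=p^{\gamma+D(\gamma)+o(1)}=o(p^{2\gamma})$. Writing $h_i=h(\tilde Z_i)$, we obtain from (15)

$$\sum_i\mathsf E\big[e^{2h_i}I\{h_i>0\}\big]\le Cp^{2\gamma}.\tag{16}$$

As before, this gives $\mathsf{Var}\,S(\tilde Z)\le C$. Moreover, by (14) and (15),

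$$\mathsf ES(\tilde Z)-\mathsf E_{H_0}S(Z)\ge|H'|\,p^{-\gamma}\{G(t+1-\theta')-CG(t)\}=p^{D(\gamma)+o(1)}.$$

Thus $S(\tilde Z)-s_0\to\infty$ in probability.

It remains to account for the two truncations at $j_0$. Define the probability measure

$$\Pi^*(dJ)=e^{\sum_{i\in J}h_i-S(\tilde Z)}\,\Pi(dJ).$$

Under $\Pi^*$, index $i$ belongs to $J$ with probability at most $p^{-\gamma}e^{h_i}$. By (16),

$$\int\sum_{i\in J}(1+h_i)I\{h_i>0\}\,\Pi^*(dJ)\le p^{-\gamma}\sum_ie^{2h_i}I\{h_i>0\}=O_{\mathsf P}(p^\gamma)=o_{\mathsf P}(j_0).$$

With probability tending to one, $\Pi^*$ therefore gives mass at least $1/2$ to sets $J$ for which both the number and the sum of the positive $h_i$, $i\in J$, are at most $j_0$. For these sets $\min\{g_J(\tilde Z),j_0\}=\sum_{i\in J}h_i$. Consequently

$$\lambda(\tilde Z)\ge\tfrac12e^{S(\tilde Z)-s_0}-1\to\infty\quad\text{in probability.}$$

*Counting the rows.* The risk of (3), averaged over the Poisson process, tends to zero. The expected number of points is at most $e^{j_0}/p$. Some realization therefore has at most $e^{j_0}$ points and risk $o(1)$.

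By (4), its acceptance region is an intersection of at most $N_1=\lceil e^{j_0}(2p+1)^{j_0}\rceil$ slabs, with normals in the span of $\{v_i:i\le p/2\}$. We have $\log N_1=O(p^{\gamma'}\log p)$. Apply Lemma 5 with $N_2=\lfloor\exp(p^{\gamma''})\rfloor$. Since $2N_1N_2\le N$ for large $p$, we conclude that $\mathcal R_N\to0$. ∎

### 6.6 Proof of Theorem 4

Suppose that $\Gamma_p\to0$. The assumption on $N$ implies $\theta^2=o(1/\log p)$. Apply Lemma 6 with $\sigma^2=1/2$ and the cutoff at $t=2\sqrt{\log p}$. Then $w(t+1/t)\le C\theta^2$, so we may take $\Delta=Ck\theta^2/p\to0$.

By (10) and (11), $|\psi(x)|\le Ce^{|x|}I\{|x|\ge t\}$. Hence $\mathsf E|\Psi_s|\le kp^{-2+o(1)}\to0$, and (7) gives $Q(1)\ge Q(0)-o(1)$.

Let $K$ be a polyhedron as in Section 6.5(i). If $\log N\le\sqrt p$, Lemma 3(i) gives $Q(0)\ge\mathsf P(z\in K)-o(1)$. Otherwise the same bound follows from Pinsker's inequality, because the Kullback–Leibler divergence of $N_p(0,(1+2\Delta)I)$ from $N_p(0,I)$ is at most $p\Delta^2\to0$. Thus $\mathcal R_N\to1$.

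Now suppose that $\Gamma_p\to\infty$. We approximate a Euclidean ball by random slabs, as in De, Nadimpalli and Servedio (2023). The variable $|\xi|^2$ has mean $k\theta^2$ and variance at most $2\kappa k^2\theta^4/p$. Choose $\eta\to0$ with

$$\eta=o(k\theta^2/p),\qquad\eta\min\{\log N,\sqrt p\}\to\infty.$$

With probability tending to one, $|W|\le(1+\eta)\sqrt p$ under $H_0$ and $|W|\ge(1+5\eta)\sqrt p$ under $H_1$.

Take $N$ independent uniform unit rows, let $b$ be as in Lemma 4 with $d=p$, and reject when $M_A^{1/2}\ge(1+3\eta)b\sqrt p$. By Lemma 4, the average risk tends to zero. The same then holds for some deterministic choice of rows. ∎

### 6.7 Proof of Theorem 5

(i) The residuals are independent of $W$ and have the same law under both hypotheses. Given the residuals, the acceptance region is, up to a null set, an intersection of at most $2N$ halfspaces with the origin in its interior. The lower bounds in Sections 6.3, 6.5 and 6.6 are uniform over such sets, so they can be averaged over the residuals.

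(ii) We use the perturbation argument of Cai, Liu and Xia (2014). Under $H_1$, $\sqrt n\max_i|(\bar X-\bar Y)_i|=O_{\mathsf P}(\sqrt{\log p})$. Therefore

$$\hat M^{1/2}=\{1+o_{\mathsf P}(1/\log p)\}M_\Omega^{1/2}+o_{\mathsf P}(1/\sqrt{\log p}).$$

For fixed $\alpha_1<\alpha<\alpha_2$, the test thus lies between $\Phi_{\alpha_1}(\Omega)$ and $\Phi_{\alpha_2}(\Omega)$ with probability tending to one. By (6), for large $p$,

$$\big|\log G(c_{\alpha_1}-\theta)-\log G(c_{\alpha_2}-\theta)\big|\le|q_{\alpha_1}-q_{\alpha_2}|.$$

Apply Theorem 1 and let $\alpha_1,\alpha_2\to\alpha$. ∎
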